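\documentclass[authoryear,3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\qedblack}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{frontmatter}

\title{Soft regression trees: an inconsistency theorem and a lossless rounding procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The soft regression trees (SRTs) of Consolo, Amaldi and Manno are trained by minimizing the $\ell_2$-regularized expected error of a random root-to-leaf path, but they predict along the path of the more probable branches. In this work, we ask whether perfect training makes these predictions statistically consistent, and we show that it does not. For the hyperparameters proposed with the model, and for a wide range of other choices, we construct a noiseless distribution on the unit square on which, along a sequence of sample sizes, the training objective tends to zero while every global minimizer has almost the largest possible risk. At depth $D$ the prediction error can exceed the optimal objective value by a factor $2^D/\mathrm{poly}(D)$, and the factor is never larger than $2^D$. The failure is caused by the regularization: without it, every minimizing sequence on a given dataset approaches the error of an optimal deterministic tree. Finally, we present a one-pass adjustment of the split thresholds that turns any SRT into a deterministic tree with no larger training error, and we prove that it restores consistency for every bounded distribution.
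\end{abstract}

\end{frontmatter}

\section{Introduction}

Regression trees are valued because each prediction is explained by a short sequence of tests. Optimizing all the tests jointly is a hard combinatorial problem. A common remedy is to replace each test by a logistic probability, to train the resulting soft tree by nonlinear optimization, and to return to hard decisions at prediction time.

The soft regression trees (SRTs) of \citet{cam} are a precise version of this idea. The training formulation weights the squared error of each leaf node by the probability of reaching it, and adds an $\ell_2$ penalty. The prediction is the output of a single leaf node, found by always taking the branch of highest probability (the HBP path). The authors establish a universal approximation property and the convergence of a decomposition algorithm to stationary points. The first result concerns the HBP predictor, and the second concerns the training objective. Neither says that minimizing the objective produces a good HBP predictor.

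In this work, we ask whether it does. Suppose that the formulation is solved to global optimality and that the sample size and the depth grow. Do the predictions converge to the regression function?

There is reason to expect so. A soft tree is a mixture of deterministic trees, so randomization cannot beat the best of them, and a small penalty should leave few uncertain decisions. We show that the answer is nevertheless negative, already with two features and without noise. The penalty makes it expensive to separate two nearby groups of data points with a dedicated split. It can be cheaper to send them through a long chain of splits that are needed elsewhere. Each split diverts almost half of the first group and almost none of the second. The chain then separates the groups nearly perfectly in probability, while the more probable branch is the same for both groups at every split. The main work is to prove that, on suitable data, \emph{every} optimal tree behaves in this way. We also show that the defect disappears without regularization, and that it can be repaired at about the cost of one evaluation of the objective.

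Section~\ref{sec:prev} reviews related results. Section~\ref{sec:inc} recalls the model, states the inconsistency theorem and describes the construction. Section~\ref{sec:unreg} treats the unregularized formulation, and Section~\ref{sec:sweep} presents the rounding procedure and its consistency. Section~\ref{sec:concl} discusses the scope of the results. The longer proofs are in the Appendices.

\section{Previous work}\label{sec:prev}

Weighting the error of each local model by the probability of selecting it goes back to \citet{jacobs}. Trees that are trained softly and evaluated along a single path appear in \citep{frosst,tanno}. In \citep{hehn} and \citep{mao}, the sigmoids are made steeper during training so that the soft tree approaches a hard one. The trees of \citet{blanquero} instead average all the leaf node outputs, both in training and in prediction.

In \citep{zeng}, the authors show experimentally that hardening a soft tree often destroys its accuracy, and that soft losses do not rank trees in the same way as hard losses. Such observations motivate methods that avoid soft splits, e.g., \citep{panda}. For mixtures of experts, \citet{rastegar} controls the gap between soft and hard risks at small temperature by the probability mass near the routing boundaries. In our setting, both the steepness of the splits and the mass near them are chosen by the optimizer.

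Statistical guarantees are available for probabilistic regression trees with averaged predictions \citep{alkhoury}, for greedy oblique trees \citep{cattaneo} and for optimal deterministic trees \citep{xu}. In all these methods, the predictor that is fitted is the one that is used. On the negative side, \citet{biau} show that a random forest classifier suggested by Breiman, whose trees are grown greedily, is not universally consistent.

To our knowledge, it was not known whether the loss due to hardening can survive global optimization, unlimited data and a vanishing penalty, nor how large it can be at an optimum.

\section{Inconsistency of single leaf node predictions}\label{sec:inc}

\subsection{The model and its error measures}

Consider a complete binary tree of depth $D$, with branch nodes $\tau_B$ and leaf nodes $\tau_L$. The root is node $1$, and node $s$ has left child $2s$ and right child $2s+1$. The parameters $\theta=(\bm\omega,\bm\beta)$ define a logit at each $s\in\tau_B$ and an output at each $t\in\tau_L$:
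\[
u_s(\x)=\omega_{0s}+\frac1p\sum_{j=1}^p\omega_{js}x_j,\qquad f_t(\x)=\beta_{0t}+\sum_{j=1}^p\beta_{jt}x_j .
\]
At node $s$, the input vector $\x\in[0,1]^p$ goes left with probability $F(u_s(\x))$, where $F(u)=1/(1+e^{-u})$. Let $P_s(\x)$ be the probability that $\x$ reaches node $s$. The HBP path goes left exactly when $u_s(\x)\ge0$. If it ends in $t$, the prediction is $\hat y(\x)=f_t(\x)$.

For a training set $\{(\x_i,y_i)\}_{1\le i\le N}$, the \emph{soft error} and the \emph{HBP error} are
\[
L(\theta)=\frac1N\sum_{i=1}^N\sum_{t\in\tau_L}P_t(\x_i)\,(f_t(\x_i)-y_i)^2,\qquad
H(\theta)=\frac1N\sum_{i=1}^N(\hat y(\x_i)-y_i)^2 .
\]
The training formulation of \citet{cam} is
\[
\min_\theta\ E(\theta)=L(\theta)+\frac{\lambda_\omega}{2}\|\bm\omega\|^2+\frac{\lambda_\beta}{2}\|\bm\beta\|^2 .
\]
We call $\theta$ \emph{nearly optimal} if $E(\theta)\le(1+D^{-8})\min E$. Every branch of an HBP path has probability at least $1/2$, so
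\begin{equation}\label{eq:trivial}
H(\theta)\le 2^DL(\theta)\le 2^DE(\theta).
\end{equation}
For arbitrary parameters the first inequality is easily attained: take $\bm\omega=0$ and let only the leftmost leaf node be wrong. The question is whether training can produce anything similar.

When the data points are independent copies of $(\mathbf X,Y)\in[0,1]^p\times[-1,1]$, the \emph{risk} is $R(\theta)=\mathbb E\,([\hat y(\mathbf X)]-Y)^2$, where $[\cdot]$ is the projection onto $[-1,1]$. This projection can only reduce the error, and it gives $0\le R\le4$. Let $R^*$ be the risk of the regression function. A method is \emph{consistent} for a distribution if its risk tends to $R^*$ in probability. Estimators are assumed to be measurable.

\subsection{The inconsistency theorem}

The hyperparameters $D,\lambda_\omega,\lambda_\beta$ depend on $N$ and are subject to the following condition.

\begin{condition}\label{con}
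We have $D\to\infty$ and $2^D\le N$, and there are constants $\gamma\in(0,1]$ and $C_0\ge1$ such that
\begin{equation}\label{eq:lambda}
0<\lambda_\omega\le C_0\lambda_\beta,\qquad \lambda_\beta\le C_0\,2^{-\gamma D}.
\end{equation}
\end{condition}

The choice $\lambda_\omega=2/(p|\tau_B|)$, $\lambda_\beta=2/(p|\tau_L|)$ of \citet{cam} satisfies \eqref{eq:lambda} with $\gamma=1$. The inequalities also hold for $\lambda_\omega=\lambda_\beta=N^{-c}$ with any $c>0$, and for any smaller common positive value.

\begin{theorem}\label{th:main}
Let $p\ge2$ and $\varepsilon\in(0,1)$, and let the hyperparameters satisfy Condition~\ref{con}. There exist a distribution on $[0,1]^p\times\{-1,1\}$ with $R^*=0$ and sample sizes $N_1<N_2<\cdots$ with the following property. For $N=N_m$, with probability tending to one as $m\to\infty$, every nearly optimal $\theta$, and hence every global minimizer of $E$, satisfies
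\[
E(\theta)\le 5D^{101}2^{-\gamma D},\qquad H(\theta)\ge4-\varepsilon,\qquad R(\theta)\ge4-\varepsilon .
\]
\end{theorem}

Thus SRTs are not universally consistent, and for $\gamma=1$ the bound \eqref{eq:trivial} is tight at global minimizers up to a polynomial factor. By Jensen's inequality, the averaged prediction $\sum_tP_tf_t$ of the same tree has training error at most $E(\theta)$. The whole failure therefore occurs in the passage to the HBP path.

\subsection{The construction}\label{sec:constr}

We only use the first two features and set the others to zero. The function
\[
\psi(v)=5\tanh^2(v/2)-v^2
\]
will express the net benefit of a split of steepness $v$. For $v>0$ we have $\psi'(v)=2v\left(\frac54\chi(v/2)-1\right)$, where $\chi(t)=\tanh t/(t\cosh^2t)$ decreases from $1$ to $0$ with negative derivative. Hence $\psi$ has exactly two maximizers $\pm v_*$, with $v_*>0$, $\psi_*=\psi(v_*)>0$ and $\psi''(v_*)<0$.

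For a large depth $D$ and hyperparameters satisfying \eqref{eq:lambda}, set
\[
n=D^8,\quad k=D-\lceil10\log_2D\rceil,\quad \eta=D^{100}2^{-\gamma D},\quad
\rho=p\sqrt{\frac{\lambda_\omega}{2\eta}},\quad a=\frac{F^{-1}(2^{-\gamma})}{v_*}+\frac1D .
\]
Notice that $\rho=O(D^{-50})$ and that $a$ is positive and bounded. We use the following points of $[0,1]^2$, where $1\le i\le n$ and $1\le j\le k$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
 & input vector & response & nominal mass\\ \hline
origin & $\0=(0,0)$ & $+1$ & \\
decoy & $\z=(0,\,D^2\rho)$ & $-1$ & $1/D$\\
pair $(i,j)$ & $\x^\pm_{ij}=(i/n,\ ij/n^2-a\rho\pm\rho)$ & $\pm(-1)^i$ & $5\eta/(2n)$ each\\ \hline
\end{tabular}
\end{center}
The pairs with second index $j$ straddle \emph{line $j$}, which has slope $j/n$ and passes through $(0,-a\rho)$, just below the origin.

Their masses make it worthwhile to place exactly one split along each line. The alternating responses prevent the linear regressions at the leaf nodes from replacing these splits. Each such split sends the origin upwards with probability slightly above $2^{-\gamma}$, and sends the decoy upwards almost surely. Arranging the $k$ splits in a chain therefore separates the origin from the decoy at no extra cost, although the HBP path of the origin follows the decoy.

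To combine constructions for different depths, we allow a finite \emph{background} set $B\subset[0,1]\times(0,1]$ with responses $\pm1$. A training set is \emph{admissible} if:
\begin{itemize}
\item it consists of copies of the above points and of points of $B$;
\item the relative frequencies of $\0$ and $\z$ are at least $1/2$ and $1/(2D)$, respectively;
\item the relative frequency of each $\x_{ij}^\pm$ is between $1-D^{-8}$ and $1+D^{-8}$ times its nominal mass.
\end{itemize}

\begin{proposition}\label{prop:gadget}
There are constants $D_0$ and $C_1$, depending only on $p,\gamma,C_0$ and $B$, such that the following holds. If $D\ge D_0$, the hyperparameters satisfy \eqref{eq:lambda} and the training set is admissible, then every nearly optimal $\theta$ satisfies
\[
E(\theta)\le5D\eta\qquad\text{and}\qquad|\hat y(\0)+1|\le C_1/D .
\]
\end{proposition}

Proposition~\ref{prop:gadget} and Theorem~\ref{th:main} are proved in \ref{app:A}. The proof determines the optimal value of the nonconvex problem up to $O(D^{-6}\eta)$, which is precise enough to locate every split that matters.

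\section{The unregularized formulation}\label{sec:unreg}

The minimum $H^*=\min_\theta H(\theta)$ is the training error of an optimal deterministic tree of depth $D$ with oblique splits and linear outputs. It is attained, since there are finitely many ways to route the data points. The next result shows that the soft error alone is an exact surrogate for the HBP error.

\begin{theorem}\label{th:exact}
For every training set, $\inf_\theta L(\theta)=H^*$. Moreover, there is a constant $C$, depending only on $D$ and $\x_1,\dots,\x_N$, such that
\begin{equation}\label{eq:errbound}
H(\theta)-H^*\le C\,\big(L(\theta)-H^*\big)\qquad\text{for all }\theta .
\end{equation}
\end{theorem}

No margin or general position assumption is needed, and the logits of some data points may tend to zero along a minimizing sequence. The proof, given in \ref{app:B}, writes any SRT as a mixture of deterministic trees in which the weight of the HBP tree is bounded away from zero.

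For a fixed training set, $\min E\to\inf L$ as $\lambda_\omega,\lambda_\beta\to0$. By \eqref{eq:errbound}, the HBP error of the global minimizers of $E$ then tends to $H^*$, uniformly over these minimizers.

\section{A threshold sweep that restores consistency}\label{sec:sweep}

If $Z$ has the logistic distribution, the hard test $u_s(\x)\ge Z$ succeeds with probability $F(u_s(\x))$. The HBP rule fixes every threshold $Z$ at its median. The following procedure chooses the thresholds by the method of conditional expectations instead (see, e.g., \citealp{raghavan}). Its subproblems are one-dimensional versions of the node subproblems of \citet{tao}, with soft subtrees below the node.

\medskip\hrule\smallskip
\noindent\textbf{SWEEP} -- Threshold adjustment for a given $\theta$
\smallskip\hrule
\begin{enumerate}
\item For all $i$ and $t\in\tau_L$, set $V_{it}=(f_t(\x_i)-y_i)^2$.
\item For $s=2^D-1,\dots,1$ and all $i$, set $V_{is}=F(u_s(\x_i))V_{i,2s}+(1-F(u_s(\x_i)))V_{i,2s+1}$.
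\item Set $I_1=\{1,\dots,N\}$. For $s=1,\dots,2^D-1$, choose $b_s\in\mathbb R$ minimizing
\[
\Phi_s(b)=\sum_{i\in I_s:\,u_s(\x_i)\ge b}V_{i,2s}+\sum_{i\in I_s:\,u_s(\x_i)<b}V_{i,2s+1},
\]
and set $I_{2s}=\{i\in I_s:u_s(\x_i)\ge b_s\}$ and $I_{2s+1}=I_s\setminus I_{2s}$.
\item Return $\theta^\sharp$, obtained from $\theta$ by replacing each $\omega_{0s}$ with $\omega_{0s}-b_s$.
\end{enumerate}
\hrule\medskip

The split directions and the leaf node regressions are unchanged, and each prediction still uses a single path.

\begin{proposition}\label{prop:sweep}
For every $\theta$ we have $H(\theta^\sharp)\le L(\theta)$. SWEEP requires $O(2^DNp+DN\log N)$ operations.
\end{proposition}

\pf For logistic $Z$ we have $\mathbb E\,\Phi_s(Z)=\sum_{i\in I_s}V_{is}$. Therefore
\[
\sum_{i\in I_{2s}}V_{i,2s}+\sum_{i\in I_{2s+1}}V_{i,2s+1}=\Phi_s(b_s)\le\sum_{i\in I_s}V_{is}.
\]
Summing over $s\in\tau_B$ gives $NH(\theta^\sharp)=\sum_{t\in\tau_L}\sum_{i\in I_t}V_{it}\le\sum_iV_{i1}=NL(\theta)$. Steps 1 and 2 take $O(2^DNp)$ operations. Each $\Phi_s$ is minimized by sorting the logits of $I_s$ and taking partial sums, and the sets $I_s$ at each level partition the training set. \qedblack

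In \ref{app:C} we derive the following counterpart of Theorem~\ref{th:main}.

\begin{theorem}\label{th:cons}
Consider any distribution on $[0,1]^p\times[-1,1]$, and let $D\to\infty$ with $2^D\le N$ and $2^D\log N/N\to0$.
\begin{description}
\item[(i)] If \eqref{eq:lambda} holds and $E(\theta_N)-\min E\to0$ in probability, then $R(\theta_N^\sharp)\to R^*$ in probability.
\item[(ii)] There is a sequence $\lambda_\omega=\lambda_\beta\in(0,2^{-D}]$, depending on the distribution, for which the global minimizers of $E$ are consistent without SWEEP.
\end{description}
\end{theorem}

Since $\min E\le E(0)\le1$, statement (i) applies to all nearly optimal solutions, including those of Theorem~\ref{th:main}. Statement (ii) shows that the order of the quantifiers in Theorem~\ref{th:main} cannot be reversed. Each distribution is learned with a sufficiently small penalty, but no sequence $\lambda_\omega=\lambda_\beta>0$ is small enough for all distributions.

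\section{Concluding remarks}\label{sec:concl}

We showed that solving the regularized SRT formulation to global optimality does not guarantee good HBP predictions, and that the worst-case loss at an optimum is $2^D$ up to a polynomial factor. The trained tree does contain a consistent single-path predictor, which is recovered by moving its thresholds.

The negative result is asymptotic. Its exponents were not optimized, and it does not bear on the experiments of \citet{cam} at depths $2$ and $3$. It also concerns the formulation, rather than their early-stopped algorithm, whose proxy subproblems use HBP-routed data points. Likewise, it does not cover methods that refit the leaf nodes after hardening. Proposition~\ref{prop:sweep}, in contrast, applies at every depth and to the output of any training algorithm. We have not evaluated SWEEP numerically.

Our distribution has atoms and a discontinuous regression function, and failure is proved along a subsequence of sample sizes. It remains open whether HBP predictions are consistent when the inputs have a density, when $p=1$, or when the penalty decays subexponentially in the depth.

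\appendix

\section{Proof of the inconsistency theorem}\label{app:A}

We use the notation of Section~\ref{sec:constr}. The depth $D$ is sufficiently large, and the constants in $O(\cdot)$ depend only on $p,\gamma,C_0$ and $B$. For any $\theta$, define the rescaled vertical slopes
\[
v_s=\rho\,\omega_{2s}/p\quad(s\in\tau_B),\qquad \delta_t=\rho\,\beta_{2t}\quad(t\in\tau_L).
\]
Raising a point by $\rho$ adds $v_s$ to $u_s$ and $\delta_t$ to $f_t$. With $\kappa=1/(C_0p^2)$, the choice of $\rho$ gives
\begin{equation}\label{eq:pen}
\frac{\lambda_\omega}{2}\,\omega_{2s}^2=\eta v_s^2,\qquad \frac{\lambda_\beta}{2}\,\beta_{2t}^2\ge\kappa\eta\,\delta_t^2 .
\end{equation}

\subsection{The effect of a branch node on a pair}

Fix a pair $\x^\pm$. For a branch node $s$, let $c_s$ be the logit at the midpoint of the pair, so that $u_s(\x^\pm)=c_s\pm v_s$. Define
\[
h_s=\frac{2P_s(\x^+)P_s(\x^-)}{P_s(\x^+)+P_s(\x^-)}\quad(s\in\tau_B\cup\tau_L),\qquad
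r_s=\frac{\cosh v_s+1}{\cosh v_s+\cosh c_s}\quad(s\in\tau_B).
\]
Both quantities lie in $(0,1]$, and $h_1=1$. The harmonic mean is at most the arithmetic mean. Hence $\sum_sh_s\le1$ over any set of nodes none of which is an ancestor of another.

Statement (i) below is an instance of a known contraction bound for channels with binary input (see \citealp{pw}). We include its short proof.

\begin{lemma}\label{lem}
For distinct branch nodes $s$ and $s'$,
\begin{description}
\item[(i)] $h_s-h_{2s}-h_{2s+1}\le\tanh^2(v_s/2)\,h_sr_s$,
\item[(ii)] $h_sr_s+h_{s'}r_{s'}\le25/16$.
\end{description}
\end{lemma}

\pf Write $c=c_s$, $v=v_s$, $A_\pm=P_s(\x^\pm)$, $q_\pm=F(c\pm v)$ and $\bar q_\pm=1-q_\pm$. Then
\[
q_+q_-=\frac{e^{c}}{2(\cosh c+\cosh v)},\qquad \bar q_+\bar q_-=\frac{e^{-c}}{2(\cosh c+\cosh v)} .
\]
The Cauchy--Schwarz inequality yields
\[
h_{2s}+h_{2s+1}=\frac{2A_+A_-\,q_+q_-}{A_+q_++A_-q_-}+\frac{2A_+A_-\,\bar q_+\bar q_-}{A_+\bar q_++A_-\bar q_-}
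\ge h_s\big(\sqrt{q_+q_-}+\sqrt{\bar q_+\bar q_-}\big)^2=h_s\,\frac{\cosh c+1}{\cosh c+\cosh v}.
\]
This is (i), because $\tanh^2(v/2)=(\cosh v-1)/(\cosh v+1)$.

For (ii), the sum is at most $1$ if neither node is an ancestor of the other. Otherwise, by symmetry, let $s'$ belong to the left subtree of $s$. Put $T=e^c$ and $G=\cosh v$. Since the harmonic mean is increasing in both arguments,
\[
h_{s'}\le\frac{2q_+q_-}{q_++q_-}=\frac{T}{T+G}=:w .
\]
If $w\le1/2$, the sum is at most $3/2$. If $w>1/2$, then $T>G\ge1$ and
\[
r_s=\frac{2T(G+1)}{(T+G)^2-(G^2-1)}\le\frac{4TG}{(T+G)^2}=4w(1-w).
\]
Indeed, this inequality is equivalent to $(G-1)\big[(T+G)^2-2G(G+1)\big]\ge0$. The sum is then at most $5w-4w^2\le25/16$. \qedblack

We indicate the pair $(i,j)$ by superscripts, and define the \emph{activity} of a branch node $s$ on line $j$ as
\[
\alpha_{sj}=\frac1n\sum_{i=1}^nh_s^{ij}r_s^{ij}\in(0,1].
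\]

\subsection{Proof of Proposition~\ref{prop:gadget}}

Fix an admissible training set and a nearly optimal $\theta$. The proposition follows from Claims~\ref{c1} and~\ref{c4} below.

\begin{claim}\label{c1}
$E(\theta)\le\eta\,\big(5k-k\psi_*+O(D^{-7})\big)\le5D\eta$.
\end{claim}

\pf It suffices to construct one tree satisfying the first bound, since the factor $1+D^{-8}$ is absorbed by the error term.

\emph{The chain.} Give the first $k$ nodes $s_1,\dots,s_k$ of the leftmost path the logits
\[
u_{s_j}(\x)=\frac{v_*}{\rho}\Big(x_2-\frac jn\,x_1+a\rho\Big).
\]
Their total penalty is $\eta v_*^2\sum_j(1+j^2/n^2)+O(k\lambda_\omega)=\eta\,(kv_*^2+O(D^{-7}))$. At $s_j$, the logit is $av_*$ for $\0$, $(a+D^2)v_*$ for $\z$, and $\pm v_*$ for $\x_{ij}^\pm$. For the pairs of any line $j'>j$ it is at least $v_*(n^{-2}/\rho-1)\ge D^2$. We call the right child of $s_j$ \emph{exit $j$}, and the left child of $s_k$ \emph{exit $k+1$}.

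\emph{The lookup trees.} Divide the points into groups: the set $\{\0,\z\}$, the $kn$ pairs, and the singletons of $B$. There are $M\le2D^9\le2^{D-k}$ groups, each of diameter $O(D^{-48})$. As representatives we take $\0$, the $\x^+_{ij}$ and the points of $B$. Their mutual distances are at least $n^{-2}$, because the points of $B$ have fixed positive heights while all other heights tend to zero.

For a uniformly random unit vector $\bm\nu$ in the plane and $\mathbf w\neq\0$, we have $\Pr(|\bm\nu^T\mathbf w|<\|\mathbf w\|/M^2)\le M^{-2}$. By the union bound, there is a direction $\bm\nu$ along which the projections of the representatives are at least $n^{-2}M^{-2}\ge D^{-34}/4$ apart. Take a binary search tree of depth $D-k$ on these projections, with logits $D^{37}(b-\bm\nu^T\x)$ and thresholds $b$ at midpoints between consecutive projections. Superfluous nodes receive the constant logit $D^2$. In this \emph{lookup tree}, each group has its own leaf node, and its points take each branch towards that leaf node with probability at least $1-e^{-D^2}$.

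Below each exit, use nodes with constant logit $D^2$ to descend to depth $k$, and attach there a copy of the lookup tree. All the remaining parameters are zero, except for the following constant outputs:
\begin{itemize}
\item a point of $B$ receives its response in every copy;
\item the group $\{\0,\z\}$ receives $-1$ below exit $k+1$ and $+1$ below the other exits;
\item the pair $(i,j)$ receives $-(-1)^i\sigma$ below exit $j$ and $(-1)^i\sigma$ below the other exits, where $\sigma=\tanh(v_*/2)=2F(v_*)-1$.
\end{itemize}
Outside the chain there are $O(D^{11})$ nodes with nonzero parameters, each of squared norm $O(D^{74})$. Their penalty is $O(D^{85}2^{-\gamma D})=O(D^{-15}\eta)$.

\emph{The soft error.} All squared errors are at most $4$. The branches of probability at most $e^{-D^2}$ identified above thus contribute $O(De^{-D^2})$. Apart from this, the points of $B$ have no error, and each point of a pair has expected error
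\[
F(v_*)(1-\sigma)^2+(1-F(v_*))(1+\sigma)^2=1-\sigma^2 .
\]
The decoy has expected error at most $4ke^{-v_*D^2}$. Since $\log F$ is $1$-Lipschitz, $F(av_*)\le2^{-\gamma}e^{v_*/D}$, and the origin has expected error $4F(av_*)^k=O(2^{-\gamma k})=O(D^{-90}\eta)$.

The pairs have total frequency at most $(1+D^{-8})5k\eta$. The objective value is therefore at most $\eta\,(5k(1-\sigma^2)+kv_*^2+O(D^{-7}))$, as required. \qedblack

\begin{claim}\label{c2}
We have
\begin{equation}\label{eq:gain}
\sum_{s\in\tau_B}\Big(v_s^2-5\tanh^2(v_s/2)\sum_{j=1}^k\alpha_{sj}\Big)+\frac\kappa2\sum_{t\in\tau_L}\delta_t^2\le-k\psi_*+O(D^{-6}).
\end{equation}
\end{claim}

\pf The residuals $e_\pm$ of leaf node $t$ at $\x_{ij}^\pm$ satisfy $e_+-e_-=2(\delta_t-(-1)^i)$. By the Cauchy--Schwarz inequality,
\[
\tfrac12\big(P_t(\x_{ij}^+)e_+^2+P_t(\x^-_{ij})e_-^2\big)\ge h_t^{ij}\big(\delta_t-(-1)^i\big)^2\ge h_t^{ij}\big(1-2(-1)^i\delta_t\big).
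\]
Discarding the errors of all other points and using \eqref{eq:pen}, we obtain
\begin{equation}\label{eq:low}
\frac{E(\theta)}{(1-D^{-8})\eta}\ge\frac5n\sum_{t,i,j}h_t^{ij}-\frac{10}n\sum_{t,j}|\delta_t|\,\Big|\sum_i(-1)^ih_t^{ij}\Big|+\sum_sv_s^2+\kappa\sum_t\delta_t^2 .
\end{equation}
For each pair, $\sum_th_t=1-\sum_s(h_s-h_{2s}-h_{2s+1})$. By Lemma~\ref{lem}(i), the first term on the right of \eqref{eq:low} is at least $5k-5\sum_s\tanh^2(v_s/2)\sum_j\alpha_{sj}$.

We now bound the second term. The function $1/P_t$ is a product of factors $1+e^{\pm u_s}$. It is thus a sum of exponentials of affine functions, and is convex. It follows that $1/h_t^{ij}$ is convex in $i$, so each set $\{i:h_t^{ij}\ge\xi\}$ is an interval of integers. The sum of $(-1)^i$ over an interval is $0$ or $\pm1$. Integrating over $\xi>0$ gives
\[
\Big|\sum_i(-1)^ih_t^{ij}\Big|\le M_{tj}:=\max_ih_t^{ij}\le1 .
\]
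Moreover, $\sum_t(\sum_jM_{tj})^2\le k\sum_{t,i,j}h_t^{ij}\le k^2n$. Hence
\[
\frac{10}n\sum_t|\delta_t|\sum_jM_{tj}\le\frac\kappa2\sum_t\delta_t^2+\frac{50}{\kappa n^2}\sum_t\Big(\sum_jM_{tj}\Big)^2\le\frac\kappa2\sum_t\delta_t^2+O(D^{-6}).
\]
Substituting both bounds in \eqref{eq:low} and applying Claim~\ref{c1} proves \eqref{eq:gain}. \qedblack

\begin{claim}\label{c3}
There is a set $\mathcal A$ of $k$ branch nodes such that
\begin{gather}
|v_s|=v_*+O(D^{-3}),\qquad u_s(0,-a\rho)=O(D^{-3})\qquad(s\in\mathcal A),\label{eq:active}\\
\sum_{s\in\tau_B\setminus\mathcal A}v_s^2+\sum_{t\in\tau_L}\delta_t^2=O(D^{-6}).\label{eq:inactive}
\end{gather}
\end{claim}

\pf We bound the subtracted terms in \eqref{eq:gain}, using $\tanh^2(v/2)\le v^2/4$. The activities on a line sum to at most $1$ at each level of the tree. The nodes with $|v_s|\le1/n$ therefore contribute at most $5kD/(4n^2)=O(D^{-6})$.

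Next we show that a node with $|v_s|>1/n$ has appreciable activity on at most one line. Its logits at the midpoints are
\begin{equation}\label{eq:ap}
c_s^{ij}=u_s(0,-a\rho)+i\,\Delta_{sj},\qquad \Delta_{sj}=\frac{\omega_{1s}}{pn}+\frac{j\,v_s}{\rho n^2}.
\end{equation}
Let $j(s)$ minimize $|\Delta_{sj}|$. For $j\ne j(s)$, since $\rho n^3\to0$,
\[
|\Delta_{sj}|\ge\tfrac12|\Delta_{sj}-\Delta_{s,j(s)}|\ge\frac{|v_s|}{2\rho n^2}\ge2n|v_s|\ge1+|v_s| .
\]
We also have $r_s^{ij}\le\min\{1,\,4e^{|v_s|-|c_s^{ij}|}\}$. On either side of zero, number the terms of the progression \eqref{eq:ap} by $m=0,1,\dots$ in order of absolute value. The $m$-th term has absolute value at least $m(1+|v_s|)$, so
\[
n\,\alpha_{sj}\le\sum_ir_s^{ij}\le2\Big(1+4\sum_{m\ge1}e^{-m}\Big)<7 .
\]
By \eqref{eq:pen} and Claim~\ref{c1}, $\sum_sv_s^2\le5D$. All the terms with $j\ne j(s)$ together thus contribute $O(kD/n)=O(D^{-6})$.

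Write $\alpha_s=\alpha_{s,j(s)}$, and let $\mathcal A$ consist of the nodes with $|v_s|>1/n$ and $\alpha_s>25/32$. Averaging Lemma~\ref{lem}(ii) over a line shows that $s\mapsto j(s)$ is injective on $\mathcal A$. Hence $|\mathcal A|\le k$. Any other node with $|v_s|>1/n$ satisfies
\[
v_s^2-5\alpha_s\tanh^2(v_s/2)\ge\Big(1-\frac{125}{128}\Big)v_s^2 .
\]
Adding $k\psi_*$ to both sides of \eqref{eq:gain}, we obtain
\[
(k-|\mathcal A|)\psi_*+\sum_{s\in\mathcal A}\Big[\big(\psi_*-\psi(v_s)\big)+5(1-\alpha_s)\tanh^2\frac{v_s}2\Big]+\frac3{128}\sum_{s\notin\mathcal A}v_s^2+\frac\kappa2\sum_t\delta_t^2\le O(D^{-6}).
\]
Every term on the left is nonnegative. This gives $|\mathcal A|=k$ and \eqref{eq:inactive}. For $s\in\mathcal A$, the nondegeneracy of the maximizers of $\psi$ gives $|v_s|=v_*+O(D^{-3})$, and then $1-\alpha_s=O(D^{-6})$.

Finally, fix $s\in\mathcal A$ and $j=j(s)$. Since $h_s^{ij}\le1$,
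\[
\frac1n\sum_i\frac{\cosh c_s^{ij}-1}{\cosh c_s^{ij}+\cosh v_s}=\frac1n\sum_i(1-r_s^{ij})\le1-\alpha_s=O(D^{-6}).
\]
Hence $c_s^{ij}=O(D^{-3})$ for some $i\le n/3$ and for some $i\ge2n/3$. Extrapolating \eqref{eq:ap} to $i=0$ completes the proof of \eqref{eq:active}. \qedblack

\begin{claim}\label{c4}
$\hat y(\0)=-1+O(1/D)$.
\end{claim}

\pf We first compare the routing of the origin and of the decoy. At $s\in\mathcal A$, let the \emph{upper} branch be the left one if $v_s>0$ and the right one otherwise. By \eqref{eq:active},
\[
\operatorname{sign}(v_s)\,u_s(\0)=av_*+O(D^{-3})>F^{-1}(2^{-\gamma})\ge0,\qquad u_s(\z)=u_s(\0)+D^2v_s .
\]
The origin thus takes the upper branch with probability greater than $2^{-\gamma}\ge1/2$, and the decoy takes it with a still greater probability. In particular, each of the two branches is at least $2^{-\gamma}$ times as likely for $\0$ as for $\z$.

Along any root-to-leaf path, \eqref{eq:inactive} and the Cauchy--Schwarz inequality give
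\begin{equation}\label{eq:tilt}
\sum_{s\notin\mathcal A}|u_s(\z)-u_s(\0)|=D^2\sum_{s\notin\mathcal A}|v_s|=O(D^{-1/2}).
\end{equation}
Let $J(t)$ be the number of ancestors of leaf node $t$ in $\mathcal A$. As $\log F$ is $1$-Lipschitz, we conclude that, for every $t\in\tau_L$,
\begin{equation}\label{eq:ratio}
P_t(\0)\ge\tfrac12\,2^{-\gamma J(t)}P_t(\z),\qquad |f_t(\z)-f_t(\0)|=D^2|\delta_t|=O(1/D).
\end{equation}

We next show that the nodes of $\mathcal A$ essentially form a chain. The second part of \eqref{eq:ratio} implies $(f_t(\0)-1)^2+(f_t(\z)+1)^2\ge1$. Therefore
\[
5D\eta\ge\sum_t\Big[\frac12P_t(\0)(f_t(\0)-1)^2+\frac1{2D}P_t(\z)(f_t(\z)+1)^2\Big]\ge\frac1{4D}\sum_t2^{-\gamma J(t)}P_t(\z),
\]
that is, $\sum_t2^{\gamma(D-J(t))}P_t(\z)\le20D^{102}$. Set $\ell=\lceil103\gamma^{-1}\log_2D\rceil$. By Markov's inequality, the decoy reaches a leaf node with $J(t)>D-\ell$ with probability at least $1-20/D$. Since $|\mathcal A|\le D$, any two such leaf nodes have more than $D-2\ell$ common ancestors. They all descend from the same node $s^*$ at depth $D-2\ell$, and
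\[
P_{s^*}(\z)\ge1-20/D .
\]

Now consider the HBP path of the origin, and let $t_0$ be its leaf node. Each branch of this path has probability at least $1/3$ for the decoy. At a node of $\mathcal A$ this holds because the branch is the upper one, and at any other node it follows from \eqref{eq:tilt}. On the other hand, a branch that leaves the path from the root to $s^*$ has probability at most $20/D$ for the decoy. Hence the HBP path of the origin contains $s^*$. Only $2\ell$ branches remain below $s^*$, so
\[
P_{t_0}(\z)\ge\tfrac12\,3^{-2\ell}\ge D^{-O(1)} .
\]
It follows that
\[
(f_{t_0}(\z)+1)^2\le\frac{2D\,E(\theta)}{P_{t_0}(\z)}\le D^{O(1)}2^{-\gamma D}.
\]
By \eqref{eq:ratio}, $\hat y(\0)=f_{t_0}(\0)=-1+O(1/D)$. \qedblack

\subsection{Proof of Theorem~\ref{th:main}}

We superpose constructions of rapidly decreasing mass, a standard device for lower bounds with a fixed distribution (see \citealp[Chapter~3]{gkkw}).

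Set $N_0=1$ and choose $N_1<N_2<\cdots$ recursively. Let $G_m$ consist of the decoy and the pairs built for the hyperparameters at $N=N_m$, and let $B_m=G_1\cup\dots\cup G_{m-1}$. All points of $B_m$ have positive height. As $N_m$ grows, the heights of the points of $G_m$ and their total nominal mass $1/D+5k\eta$ tend to zero. We can therefore choose $N_m$ so large that:
\begin{itemize}
\item Proposition~\ref{prop:gadget} applies with background $B_m$, and $C_1/D\le1/m$;
\item $G_m$ is disjoint from $B_m$;
\item the total nominal mass of $G_m$ is at most $2^{-m}\varepsilon/(8N_{m-1})$.
\end{itemize}
Give every point of every $G_m$ its nominal mass and its response. Give the remaining mass, which is at least $1-\varepsilon/8$, to the origin with response $+1$. The response is a function of the input, so $R^*=0$.

Draw a sample of size $N_m$. It contains a point of some $G_{m'}$ with $m'>m$ with probability at most $2^{-m}$. Since $N_m\ge2^D$, each point of a pair of $G_m$ has expected count at least $D^{92}$. By Chebyshev's inequality, the relative deviation of this count exceeds $D^{-8}$ with probability at most $D^{-76}$, and there are at most $2D^9$ such points. Similarly, with probability tending to one, the decoy of $G_m$ has frequency at least $1/(2D)$ and the origin has frequency at least $1-\varepsilon/6$.

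The sample is thus admissible with probability tending to one. On the above events, Proposition~\ref{prop:gadget} gives $E(\theta)\le5D^{101}2^{-\gamma D}$ and $\hat y(\0)\le-1+1/m$ for every nearly optimal $\theta$. Both $H(\theta)$ and $R(\theta)$ are then at least $(1-\varepsilon/6)(2-1/m)^2$, which exceeds $4-\varepsilon$ for large $m$. \qedblack

\section{Proof of Theorem~\ref{th:exact}}\label{app:B}

Let $X=\{\x_1,\dots,\x_N\}$.

\begin{lemma}\label{lem:mix}
There is $c>0$, depending only on $X$, with the following property. For every affine function $u$ there is a random affine function $U$ such that $\Pr(U=u)\ge c$ and $\Pr(U(\x)\ge0)=F(u(\x))$ for all $\x\in X$.
\end{lemma}

\pf For each $S\subseteq X$, the restriction of affine functions to $S$ is a linear map, which has a linear right inverse on its image. There are finitely many sets $S$. Hence there is $K\ge1$ such that, for all $S$ and $u$, some affine $u'$ agrees with $u$ on $S$ and satisfies $\max_X|u'|\le K\max_S|u|$. For empty $S$ we take $u'=0$.

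Let $\zeta_m=(2K)^{-m}$. Among the $N+1$ disjoint intervals $(\zeta_{m+1},\zeta_m]$ with $0\le m\le N$, choose one that contains no value $|u(\x)|$ with $\x\in X$. Let $S=\{\x\in X:|u(\x)|\le\zeta_{m+1}\}$. The corresponding $u'$ satisfies $|u'|\le\zeta_m/2$ on $X$. Thus $u-2u'$ equals $-u$ on $S$, and has the same strict sign as $u$ on $X\setminus S$. Subtracting a sufficiently small positive constant gives an affine $\tilde u$ such that the tests $\tilde u\ge0$ and $u\ge0$ disagree on all of $S$ and agree on all of $X\setminus S$.

For a logistic variable $Z$, define
\[
U=\begin{cases}u&\text{if }Z\in(\zeta_{m+1},\zeta_m),\\ \tilde u&\text{if }-Z\in(\zeta_{m+1},\zeta_m),\\ u-Z&\text{otherwise.}\end{cases}
\]
Condition on $|Z|\in(\zeta_{m+1},\zeta_m)$. Both $U$ and $u-Z$ then have the sign of $u$ on $X\setminus S$, and both are nonnegative with probability $1/2$ at each point of $S$. Hence $\Pr(U(\x)\ge0)=\Pr(u(\x)\ge Z)=F(u(\x))$ on $X$. We can take $c=\min_{0\le m\le N}(F(\zeta_m)-F(\zeta_{m+1}))$. \qedblack

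Given $\theta$, replace each logit $u_s$ independently by the random function of Lemma~\ref{lem:mix}, and call the resulting parameters $\Theta$. The HBP path of $\x_i$ under $\Theta$ ends in $t$ with probability $P_t(\x_i)$, so $\mathbb E\,H(\Theta)=L(\theta)$. We always have $H(\Theta)\ge H^*$, and $\Theta=\theta$ with probability at least $c^{|\tau_B|}$. Therefore
\[
L(\theta)-H^*=\mathbb E\,[H(\Theta)-H^*]\ge c^{|\tau_B|}\,(H(\theta)-H^*)\ge0 .
\]
This proves \eqref{eq:errbound} and $\inf L\ge H^*$.

Conversely, take a minimizer of $H$ and raise its branch node intercepts slightly, so that the routing is unchanged and no logit vanishes on $X$. Multiplying $\bm\omega$ by a factor that tends to infinity makes $L$ converge to $H^*$. \qedblack

\section{Proof of Theorem~\ref{th:cons}}\label{app:C}

Both statements follow from the next lemma, whose proof is a standard empirical risk minimization argument. We write $o_P(1)$ for a term that tends to zero in probability.

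\begin{lemma}\label{lem:erm}
Assume that $D\to\infty$, $2^D\log N/N\to0$ and \eqref{eq:lambda} holds. If $H(\hat\theta_N)\le\min E+o_P(1)$, then $R(\hat\theta_N)\to R^*$ in probability.
\end{lemma}

\pf We use Theorem~9.1 of \citet{gkkw}. It states that, for a class of functions with values in $[0,b]$, the largest deviation between empirical and true means exceeds $\epsilon$ with probability at most
\[
8\,\mathbb E\,\mathcal N_1(\epsilon/8)\,e^{-N\epsilon^2/(128b^2)},
\]
where $\mathcal N_1$ is the empirical $L^1$ covering number.

We apply this with $b=4$ to the functions $([\hat y(\x)]-y)^2$. Round the projected leaf node outputs down to a grid of $Q$ values with spacing $2/Q$. This changes each function by at most $8/Q$. By Sauer's lemma for halfspaces, each split and each rounded output has at most $(NQ+1)^{p+2}$ patterns on the sample. With $Q=\lceil65/\epsilon\rceil$ we get $\log\mathcal N_1(\epsilon/8)=O(2^D\log N)=o(N)$. Since the projection does not increase the training error, $R(\hat\theta_N)\le H(\hat\theta_N)+o_P(1)$.

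It remains to bound $\min E$. Fix $\epsilon>0$. Continuous functions are dense in $L^2$ of the input distribution. Hence some function with values in $[-1,1]$, constant on the cells of a finite grid, has risk at most $R^*+\epsilon$. We may choose the grid hyperplanes to have probability zero. Represent this function by a tree of fixed depth $D'$ whose splits are grid hyperplanes. By bounded convergence, multiplying the logits by a large constant gives an SRT with expected soft error at most $R^*+2\epsilon$.

Attach this SRT at the end of a leftmost path of $D-D'$ nodes with constant logit $D$, and set all other parameters to zero. The soft error increases by at most $4De^{-D}$, and the penalty is $O(D^32^{-\gamma D})$. The law of large numbers gives $\min E\le R^*+2\epsilon+o_P(1)$. As $R\ge R^*$ and $\epsilon$ is arbitrary, the lemma follows. \qedblack

For statement (i), Proposition~\ref{prop:sweep} gives $H(\theta_N^\sharp)\le L(\theta_N)\le E(\theta_N)\le\min E+o_P(1)$, and Lemma~\ref{lem:erm} applies.

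For statement (ii), fix $N$ and let $\lambda_\omega=\lambda_\beta=\lambda$. By Theorem~\ref{th:exact}, for every sample and all sufficiently small $\lambda$, every global minimizer of $E$ satisfies $H\le H^*+1/N$. We can therefore choose a deterministic $\lambda\in(0,2^{-D}]$ for which this holds with probability at least $1-1/N$. Since $H^*=\inf L\le\min E$, Lemma~\ref{lem:erm} applies again. \qedblack

\end{document}
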